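# Tight Computational Limits for Training with Weight Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cisneros-Velarde, Chen, Koyejo and Banerjee (2024) showed that gradient descent reduces the excess loss of a deep WeightNorm network at every step where a restricted strong convexity condition holds. We determine what any efficient algorithm can guarantee without such a condition. For width $m$ and depth $L$, excess loss $O(1/\sqrt m+L^2/m)$ is attainable in polynomial time for every smooth 1-Lipschitz activation that vanishes at zero. Under Gap-ETH, both terms are optimal up to logarithmic factors. For the ELU activation and $m\gtrsim\epsilon^{-2}$, the time needed to reach excess loss $\epsilon$ is, up to polynomial factors,
$$\exp\Theta\Big(\min\Big\{\frac{L^2}{m\epsilon},\ \frac{L}{\sqrt m\,\epsilon},\ \frac1{\epsilon^2}\Big\}\Big).$$
For tanh, the polynomial-time threshold is $1/m+L^2/m^2$, up to factors $m^{o(1)}$, under ETH and for $L\le m^{1-\Omega(1)}$. The proofs rest on an unconditional structure theorem: at every depth, a WeightNorm network is uniformly within $O(1/\sqrt m)$ of a single-index function, and this rate is sharp.

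## 1 Introduction

Weight normalization (WeightNorm), due to Salimans and Kingma (2016), separates the direction of each neuron's weight vector from its length. Cisneros-Velarde et al. (2024) analyzed deep networks with smooth activations in which every length is fixed at $1/\sqrt m$ and the output vector stays in a ball. They proved a generalization bound of order $\sqrt{L/n}$ for $n$ samples. They also proved that a gradient step contracts the gap to the smallest loss in this class whenever a restricted strong convexity (RSC) parameter is positive.

For weight norms of order one, that parameter contains a penalty of order $L^3/\sqrt m$. Its sign also depends on the data and on the iterate. This raises a question: how wide must the network be for efficient training to succeed on every data set? We answer it with upper and lower bounds, the latter valid for all algorithms.

The first result (Section 4) describes the functions that these networks compute. Each layer adds a nonlinearity of size $O(1/\sqrt m)$, so a deep network can be far from linear. We show that all but a constant number of layers' worth of this nonlinearity acts along a single direction of the input.

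The second result (Section 5) turns this description into training algorithms. Width $m\gtrsim\epsilon^{-2}+L^2/\epsilon$ suffices to reach excess loss $\epsilon$ in polynomial time, whatever the sample size and the dimension.

The third and main result (Section 6) is a matching lower bound. For ELU networks, training takes time $2^{\Omega(K)}$ under Gap-ETH, where $K$ has the following order.

| Depth | Exponent $K$ |
|---|---|
| $L\le m^{1/4}$ | $1/(\sqrt m\,\epsilon)$ |
| $m^{1/4}\le L\le m^{1/2}$ | $L^2/(m\epsilon)$ |
| $m^{1/2}\le L\le m^{1/2}/\epsilon$ | $L/(\sqrt m\,\epsilon)$ |
| $m^{1/2}/\epsilon\le L$ | $1/\epsilon^2$ |

Our algorithm attains this exponent up to a constant factor whenever $m\gtrsim\epsilon^{-2}$. We also locate the polynomial-time threshold for tanh, the activation in the experiments of Cisneros-Velarde et al.

## 2 Related work

**Training with WeightNorm.** Dukler et al. (2020) proved convergence for overparameterized shallow ReLU networks with WeightNorm. Cisneros-Velarde et al. (2024) treated deep smooth networks with the RSC method of Banerjee et al. (2023). These works give sufficient conditions for convergence. Shamir (2019) proved lower bounds for gradient descent on deep linear networks, which concern that algorithm and its initialization. We know of no earlier lower bound on the width that an arbitrary algorithm needs to train a WeightNorm network.

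**Hardness of training.** The closest work is Goel et al. (2021). They train a bounded ReLU to accuracy $\epsilon$ in time $2^{O(1/\epsilon^2)}$, and prove this optimal under a hypothesis on densest subgraphs. Under Gap-ETH they also obtain a $2^{\Omega(1/\epsilon)}$ bound for realizable shallow networks. Three ingredients of our reductions appear in their work: constant labels, a coordinate that serves as a bias, and graph coloring. The last row of our table is the analogue of their $1/\epsilon^2$ exponent. The other rows depend jointly on depth and width and have no counterpart there. Diakonikolas et al. (2019) prove related bounds for margin halfspaces, and Doron-Arad and Mossel (2026) study deep network training in the bit model.

**Structure of norm-constrained networks.** Golowich et al. (2018) showed that a deep Frobenius-bounded network is close to a univariate function of a network of depth at most $r$. Their error is of order $r^{-1/2}$, up to a logarithmic factor, and arises because some layer must be nearly of rank one. That observation is the starting point for Section 4. For WeightNorm we can take the inner function to be linear, with an error that vanishes with the width.

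## 3 Problem setup: training WeightNorm networks

Let $A_l$ be the matrix whose $i$-th row is $(W_i^{(l)})^\top/(\sqrt m\,\|W_i^{(l)}\|)$, for $i\in[m]$ and $l\in[L]$. The network of Cisneros-Velarde et al. is
$$\alpha^{(0)}=x\in\mathbb R^d,\qquad \alpha^{(l)}=\phi(A_l\alpha^{(l-1)}),\qquad f(\theta;x)=v^\top\alpha^{(L)}.$$
Vector norms are Euclidean unless marked, and $d,m\ge2$. Note that $\|A_l\|_F=1$.

**Assumption 1 (Activation).** We have $\phi(0)=0$ and $|\phi'|\le1$, and $\phi'$ is $\beta_\phi$-Lipschitz.

**Assumption 2 (Output layer and data).** A network is *feasible* if $\|v-v_0\|\le\rho_1$, where $v_0=\mathbf 1/\sqrt m$ and $\rho_1\ge1$ is a constant. With $R=1+\rho_1$, the data satisfy $\|x_i\|=1$ and $|y_i|\le R$.

We use only that feasible vectors have norm at most $R$ and that $av_0$ is feasible for $a\in[0,R]$. All results therefore hold for the constraint $\|v\|\le R$ as well.

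Let $\mathcal L(\theta)=\frac1n\sum_i(f(\theta;x_i)-y_i)^2$, and let $\mathcal L^*$ be its minimum over feasible networks. *Training to accuracy $\epsilon$* means finding a feasible $\theta$ with $\mathcal L(\theta)\le\mathcal L^*+\epsilon$.

**Definition 3.1 (Curvature parameters).** Let $\psi(t)=\sqrt m\,\phi(t/\sqrt m)$, and let $s$ be a Lipschitz constant for $\psi'$ on $[-1,1]$. Put
$$b=Ls,\qquad \epsilon_\star=s+\min\{b,b^2\},\qquad K=\min\{\epsilon_\star/\epsilon,\ 1/\epsilon^2\}.$$

One may always take $s=\beta_\phi/\sqrt m$. ELU equals $t$ for $t\ge0$ and $e^t-1$ otherwise, and for it we take $s=1/\sqrt m$. For tanh we take $s=2/m$.

Write $t_\pm=\max\{\pm t,0\}$, $\tilde\psi(t)=-\psi(-t)$, $\lambda=\phi'(0)$ and $q(t)=\psi(t)-\lambda t$. On $[-1,1]$ we have $|q'(t)|\le s|t|$ and $|q(t)|\le st^2/2$.

Implicit constants may depend on $\phi$, $\rho_1$ and the constants in the complexity hypotheses. They never depend on $n,d,m,L$ or $\epsilon$. Upper bounds count arithmetic operations and evaluations of $\phi$ and $\phi'$.

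## 4 Characterizing WeightNorm predictors

Proofs for this section are in Appendix A. Propagate the output vector backwards without the activations:
$$p_L=v,\qquad p_{l-1}=A_l^\top p_l,\qquad u=p_0.$$
Put $\pi_l=\|p_l\|$, $\kappa_{l,i}=p_{l,i}/\sqrt m$ and $\gamma_l=\sum_i|\kappa_{l,i}|$. For an input with $\|x\|\le1$, put
$$z_l=\sqrt m\,A_l\alpha^{(l-1)},\qquad r_l=\|\alpha^{(l)}\|,\qquad t_l=p_l^\top\alpha^{(l)}.$$
Thus $t_0=u^\top x$ and $t_L=f$. The normalization of the rows gives
$$\pi_{l-1}\le\gamma_l\le\pi_l\le R,\qquad |z_{l,i}|\le r_{l-1},\qquad r_l\le\|A_l\alpha^{(l-1)}\|\le r_{l-1}.\tag{1}$$
From the definitions,
$$t_{l-1}=\sum_i\kappa_{l,i}z_{l,i},\qquad t_l=\sum_i\kappa_{l,i}\psi(z_{l,i})=\lambda t_{l-1}+\sum_i\kappa_{l,i}q(z_{l,i}).\tag{2}$$

**Lemma 4.1 (Total misalignment).** Let $D_l=\pi_lr_{l-1}-|t_{l-1}|\ge0$. For every $j\ge0$, we have $\sum_{l>j}D_l\le4Rr_j$.

Let $\mu_l=\sum_i(\kappa_{l,i})_+/\gamma_l$, and define
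$$g_l(t)=\gamma_l\big[\mu_l\psi(t/\gamma_l)+(1-\mu_l)\tilde\psi(t/\gamma_l)\big],$$
with $g_l=0$ if $\gamma_l=0$. These maps are 1-Lipschitz, fix zero, and do not depend on $x$. Write $g_{>j}=g_L\circ\dots\circ g_{j+1}$ and $g=g_{>0}$.

**Theorem 4.2 (Single-index approximation at every depth).** Under Assumptions 1 and 2, every feasible network satisfies
$$|f-g_{>j}(t_j)|\le8Rs\,r_j^2\qquad(0\le j\le L).$$
In particular, $|f(\theta;x)-g(u^\top x)|\le8Rs$ on the unit ball. If $x$ is a random unit vector with $\mathbb E xx^\top\preceq\sigma I$, then $\mathbb E|f-g(u^\top x)|\le9Rs\sigma$.

**Remark 4.3 (The rate is sharp).** Take ELU, $d\ge4$, and $m$ divisible by 4. Split the first-layer directions equally among $\pm e_1,\pm e_2$. Let all later rows be $\mathbf 1^\top/m$, and let $v=Rv_0$. At every depth,
$$f=\tfrac R4\big(q(-|x_1|)+q(-|x_2|)\big).$$
This is at least $Rs/12$ on unit vectors in $\mathrm{span}(e_1,e_2)$, and is zero on $\mathrm{span}(e_3,e_4)$. Every hyperplane through the origin contains a unit vector from each plane. Hence every single-index function has uniform error at least $Rs/24$.

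## 5 Optimization guarantees for arbitrary data

Proofs for this section are in Appendix B. Both algorithms solve a collection of convex problems by projected gradient descent and then build a network from the best solution.

**Theorem 5.1 (Polynomial-time training).** Under Assumptions 1 and 2, training to accuracy $O(s+b^2)+\epsilon$ takes time $\mathrm{poly}(n,d,m,L,1/\epsilon)$. The first term is $O(1/\sqrt m+L^2/m)$ in general, and $O(1/m+L^2/m^2)$ for tanh.

**Theorem 5.2 (Training ELU networks of any depth).** There is a constant $C$ such that, for ELU and $m\ge C/\epsilon^2$, training to accuracy $\epsilon$ takes time $2^{O(K)}\mathrm{poly}(n,d,m,L,1/\epsilon)$.

**Remark 5.3 (Comparison with linearization).** By (2), every network is within $O(b)$ of a linear function, so least squares gives accuracy $O(b)$. Theorem 5.1 improves this to $O(s+b^2)$. The next section shows that this improvement is essentially the last one possible.

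## 6 Lower bounds for training with WeightNorm

Proofs for this section are in Appendices C and D. For a constant $\delta_0>0$, Gap-3SAT asks whether a 3-CNF formula is satisfiable (a *yes* instance) or every assignment violates at least a $\delta_0$ fraction of its clauses (a *no* instance). We use Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) in the following form: for some $\delta_0$, this problem has no $2^{o(N)}$-time algorithm on formulas with $N$ clauses. ETH is the same statement for exact satisfiability.

**Theorem 6.1 (Reduction at every depth and accuracy).** Let $\phi$ be ELU. There are constants $c,m_0>0$ with the following property. Given $L\ge1$, $m\ge m_0$, $\epsilon\in(0,1)$ and a formula with $N\le cK$ clauses, one can compute in time $\mathrm{poly}(L,m,1/\epsilon)$ a number $\tau$ and a data set with $n,d\le\mathrm{poly}(K)$ such that
$$\text{yes}\ \Rightarrow\ \mathcal L^*\le\tau-\epsilon,\qquad\qquad \text{no}\ \Rightarrow\ \mathcal L^*\ge\tau+\epsilon.$$

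**Corollary 6.2 (Optimal exponent).** Assume Gap-ETH. Let $(L_N,m_N,\epsilon_N)$ be any sequence computable in time $2^{o(N)}$, with $m_N\ge m_0$, $K=\Theta(N)$ and $L_Nm_N/\epsilon_N=2^{o(N)}$. No algorithm trains ELU networks along this sequence in time $2^{o(K)}\mathrm{poly}(n,d,m,L,1/\epsilon)$.

**Remark 6.3 (The width threshold).** If $m\le(\epsilon^{-2}+L^2/\epsilon)/T$ with $T\ge2$, then $K\ge\min\{\sqrt{T/2},\epsilon^{-2}\}$. So, for $L$ polynomial in $1/\epsilon$, the sufficient width in Theorem 5.1 cannot be reduced by a factor $\omega(\log^2(1/\epsilon))$.

**Remark 6.4 (Consequences for the RSC guarantee).** Fix $L$ and take $m=N^A$ and $\epsilon=c/(N\sqrt m)$. Then $n$ and $d$ are bounded by a polynomial in $N$ that does not depend on $A$. Gap-3SAT is NP-hard by the PCP theorem, so training to inverse-polynomial accuracy stays NP-hard under any polynomial overparameterization.

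Hence, unless P = NP, no polynomial width condition can guarantee a contraction factor $1-1/\mathrm{poly}$ on all data sets for an efficiently computable deterministic iteration. Large weight norms cannot help, since they do not change the function class.

**Remark 6.5 (Smoothness of the activation).** The second derivative of ELU jumps at zero. Changing $\phi$ uniformly by $\epsilon'$ changes every output by at most $RL\sqrt m\,\epsilon'$. So Theorem 6.1 also holds for a sufficiently fine $C^\infty$ mollification of ELU, recentered to vanish at zero, and this has $\beta_\phi\le1$.

For tanh, the sharper accuracy in Theorem 5.1 is also optimal.

**Theorem 6.6 (The threshold for tanh).** Assume ETH. Fix $\nu>0$ and a polynomial-time computable depth $1\le L(m)\le m^{1-\nu}$. No polynomial-time algorithm trains tanh networks of width $m$ and depth $L(m)$, for all $m$ and all data sets, to accuracy $m^{-\nu}(1/m+L^2/m^2)$.

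## 7 Conclusion

The accuracy to which WeightNorm networks can be trained efficiently is governed by the curvature $s$ of one layer and by the square of the total curvature $Ls$. For ELU and $m\gtrsim\epsilon^{-2}$, we also determined the exponent of the running time beyond that accuracy. A matching algorithm for smaller widths remains open, as does the exact exponent for tanh. The lower bounds concern worst-case data, a constant output radius, and algorithms that return a network of the given architecture.

## References

- N. Alon, L. Babai, A. Itai (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7.
- A. Banerjee, P. Cisneros-Velarde, L. Zhu, M. Belkin (2023). Restricted strong convexity of deep learning models with smooth activations. arXiv:2209.15106.
- B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou (2012). Hypercontractivity, sum-of-squares proofs, and their applications. arXiv:1205.4484.
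- A. Bogdanov, K. Obata, L. Trevisan (2002). A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*.
- P. Cisneros-Velarde, Z. Chen, S. Koyejo, A. Banerjee (2024). Optimization and generalization guarantees for weight normalization. arXiv:2409.08935.
- I. Diakonikolas, D. Kane, P. Manurangsi (2019). Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*.
- I. Dinur (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*.
- I. Doron-Arad, E. Mossel (2026). Why ReLU? A bit-model dichotomy for deep network training. arXiv:2602.19017.
- Y. Dukler, Q. Gu, G. Montúfar (2020). Optimization theory for ReLU neural networks trained with normalization layers. arXiv:2006.06878.
- S. Goel, A. Klivans, P. Manurangsi, D. Reichman (2021). Tight hardness results for training depth-2 ReLU networks. arXiv:2011.13550.
- N. Golowich, A. Rakhlin, O. Shamir (2018). Size-independent sample complexity of neural networks. arXiv:1712.06541.
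- P. Manurangsi, P. Raghavendra (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.
- C. Papadimitriou, M. Yannakakis (1991). Optimization, approximation, and complexity classes. *JCSS* 43.
- E. Petrank (1994). The hardness of approximation: gap location. *Computational Complexity* 4.
- T. Salimans, D. Kingma (2016). Weight normalization: a simple reparameterization to accelerate training of deep neural networks. *NeurIPS*.
- O. Shamir (2019). Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. arXiv:1809.08587.
- S. Vavasis (1992). Approximation algorithms for indefinite quadratic programming. *Math. Programming* 57.

## A Single-index approximation for WeightNorm

**Proof of Lemma 4.1.** If $\pi_lr_{l-1}=0$, then $D_l=0$. Otherwise let $\hat p$ and $\hat\alpha$ be the unit vectors along $p_l$ and $\alpha^{(l-1)}$. Write $A_l$ in orthonormal bases that begin with these vectors. Summing the squared entries of its first row and first column gives
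$$\|A_l\hat\alpha\|^2+\|A_l^\top\hat p\|^2-(\hat p^\top A_l\hat\alpha)^2\le\|A_l\|_F^2=1.$$
Therefore
$$1-|\hat p^\top A_l\hat\alpha|\le1-(\hat p^\top A_l\hat\alpha)^2\le2(1-\|A_l\hat\alpha\|)+2(1-\|A_l^\top\hat p\|).$$
Multiply by $\pi_lr_{l-1}$ and use (1). For $l>j$,
$$D_l\le2R(r_{l-1}-r_l)+2r_j(\pi_l-\pi_{l-1}).$$
Both terms are nonnegative and telescope. ∎

**Proof of Theorem 4.2.** Fix $l$. If $\gamma_l=0$, then $t_l=g_l(t_{l-1})=0$. Otherwise put $\zeta_i=\mathrm{sgn}(\kappa_{l,i})z_{l,i}$. By (1) and (2), these numbers lie in $[-r_{l-1},r_{l-1}]$, and their mean under the weights $|\kappa_{l,i}|$ is $\bar\zeta=t_{l-1}/\gamma_l$. Deviations above and below a mean have equal weighted sums, so
$$\sum_i|\kappa_{l,i}|\,|\zeta_i-\bar\zeta|\le2\gamma_l(r_{l-1}-|\bar\zeta|)\le2D_l.$$
The linear parts of $t_l$ and $g_l(t_{l-1})$ agree, and hence
$$t_l-g_l(t_{l-1})=\sum_i\kappa_{l,i}\big[q(z_{l,i})-q(\mathrm{sgn}(\kappa_{l,i})\bar\zeta)\big].\tag{3}$$
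Since $|q'|\le sr_{l-1}$ on the relevant interval, (3) is at most $2sr_{l-1}D_l$ in absolute value. The maps $g_l$ are 1-Lipschitz, so the errors add. Lemma 4.1 bounds their sum over $l>j$ by $8Rsr_j^2$.

For the last claim, (3) and Jensen's inequality give $|t_1-g_1(t_0)|\le s\sum_i|\kappa_{1,i}|z_{1,i}^2$. This has expectation at most $Rs\sigma$. Combine it with the case $j=1$ and $\mathbb E r_1^2\le\mathbb E\|A_1x\|^2\le\sigma$. ∎

We record a consequence for later use. If $\lambda=1$ and $|t|\le\gamma_l$, then $|g_l(t)-t|\le st^2/(2\gamma_l)$ and $|g_l'(t)-1|\le s$. Since $|g_l(t)|\le|t|$, (1) gives, when $\pi_j>0$,
$$|g_{>j}(t)-t|\le\frac{b\,t^2}{2\pi_j}\qquad(|t|\le\pi_j).\tag{4}$$

## B Training algorithms

For $0\le j\le L$, let $G_j=\psi^{\circ j}\circ\tilde\psi^{\circ(L-j)}$. A *chain* is a function $x\mapsto aG_j(w^\top x)$ with $a\in[0,R]$ and $\|w\|\le1$.

### B.1 Realizing and optimizing chains

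**Lemma B.1.** Every chain is uniformly within $2Rs$ of an explicit feasible network. If $j=L$ and $\|w\|=1$, the chain is realized exactly.

*Proof.* Since $|G_0-G_1|\le s$ on $[-1,1]$, it suffices to achieve error $Rs$ for $j\ge1$. Let $\sigma_l=-1$ for $l\le L-j$ and $\sigma_l=1$ otherwise.

Choose unit first-layer directions with mean $\sigma_1w$. For even $m$, use pairs symmetric about this mean. For odd $m$, first use one unit vector along it, and then use pairs.

For $l\ge2$, let every row of $A_l$ be $\sigma_l\sigma_{l-1}\mathbf 1^\top/m$. Take $v=av_0$. The numbers $o_l=\frac{\sigma_l}m\sum_i\psi(z_{l,i})$ satisfy
$$|o_1-\sigma_1\psi(\sigma_1w^\top x)|\le s,\qquad o_l=\sigma_l\psi(\sigma_lo_{l-1}),\qquad f=ao_L.$$
This gives error at most $Rs$. If $\|w\|=1$, all first-layer directions coincide and the error is zero. ∎

**Lemma B.2.** Suppose $\lambda=1$, and let $k\ge1$ be an integer. In time $8^k\,\mathrm{poly}(k,n,d,L,1/\epsilon)$, one can minimize the loss over chains to within
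$$\epsilon+O\big(\min\{\min\{b,b^2\}/k,\ k^{-1/2}\}\big).$$

*Proof.* As in Vavasis (1992), we discretize a few directions and solve a convex problem at each grid point. Enumerate $j$, and enumerate $a$ on a grid of spacing $\Theta(\epsilon)$. Let $J(w)$ be the resulting loss.

On $[-1,1]$, $G_j'$ is $b$-Lipschitz and $G_j'(0)=1$. The function $h(t)=(aG_j(t)-y)^2$ is $4R^2$-Lipschitz and satisfies, almost everywhere,
$$h''\ge2a^2(G_j')^2-4Rab.$$
The right side is always at least $-4R^2b$. For $b\le1/2$ it is at least $a^2/2-4Rab\ge-8R^2b^2$. Put
$$\Lambda=4R^2\min\{b,b^2\},\qquad \Sigma=\tfrac1n\sum_ix_ix_i^\top,\qquad \|w\|_\Sigma^2=w^\top\Sigma w.$$
Then $J(w)+\Lambda\|w-w'\|_\Sigma^2$ is convex on the unit ball for every $w'$.

Work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ summing to one. Given $\|w\|\le1$, set its coordinates after the $k$-th to zero. For $i\le k$, round $\sqrt{\sigma_i}\,w_i$ toward zero to a multiple of $1/k$, setting the coordinate to zero if $\sigma_i=0$. The result $w'$ is in the unit ball and satisfies
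$$\|w-w'\|_\Sigma^2\le\sigma_{k+1}+1/k\le2/k.$$
Because $\sum_i\sqrt{\sigma_i}|w_i|\le1$, there are at most $2^k\binom{2k}k\le8^k$ possible results.

For each of them, minimize the convex function by projected gradient descent. Let $w$ minimize $J$ and let $w'$ be its rounding. Evaluating the corresponding convex function at $w$ and at $w'$ shows that its minimum is at most
$$J(w)+\min\{2\Lambda/k,\ 4R^2\sqrt{2/k}\}.$$
The convex function dominates $J$, which proves the claim. ∎

### B.2 Proof of Theorem 5.1

If $|\lambda|<1$, then (2) gives $|f-\lambda^Lu^\top x|\le Rs/(2-2|\lambda|)$ for every feasible network. The construction of Lemma B.1 with $j=L$ attains every $u$ of norm at most $R$. Least squares over this ball therefore suffices. If $\lambda=-1$, replace $\phi(t)$ by $\phi(-t)$ and negate every $A_l$.

Now let $\lambda=1$. By Lemmas B.1 and B.2 with $k=1$, it is enough to show that some chain has loss at most $\mathcal L^*+O(s+b^2)$. Apply Theorem 4.2 to an optimal network. If $u=0$, the zero chain works.

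Otherwise write $g_l(t)=t+e_l(t)$ on $I=[-\|u\|,\|u\|]$. Each $g_l$ maps $I$ into itself, with $|e_l|\le Rs/2$ and $|e_l'|\le s$. All iterates stay within $Rb/2$ of their starting point, so
$$g(t)=t+\sum_le_l(t)+O(b^2).\tag{5}$$

Choose $l$ uniformly from $[L]$. Let $H(t)$ be $\gamma_lG_L(t/\gamma_l)$ with probability $\mu_l$, and $\gamma_lG_0(t/\gamma_l)$ otherwise. Then $H(u^\top x)$ is a chain. The argument for (5) applies to each such $H$, and gives
$$\mathbb E H(t)=t+\sum_le_l(t)+O(b^2),\qquad |H(t)-t|\le Rb/2.$$
Thus
$$\mathbb E(H(t)-y)^2=(\mathbb E H(t)-y)^2+\mathrm{Var}\,H(t)\le(g(t)-y)^2+O(b^2).$$
Averaging over the data shows that some choice of $H$ has the required loss. ∎

### B.3 Proof of Theorem 5.2

For ELU and $|t|\le1$,
$$(1-s/3)\,\tfrac s2t_-^2\le q(t)\le\tfrac s2t_-^2.\tag{6}$$
Let $0<t\le\gamma$, $\mu\in[0,1]$ and $t'=t-\mu\gamma q(-t/\gamma)$. By (6),
$$\frac1{t'}-\frac1t=e^\vartheta\frac{\mu s}{2\gamma}\qquad\text{for some }|\vartheta|\le s.$$
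The maps $g_l$ preserve signs. Summing over layers gives, for $0<t\le\|u\|$ and some $|\vartheta|\le s$,
$$\frac1{|g(\pm t)|}=\frac1t+e^\vartheta\nu_\pm,\qquad \nu_-=\frac s2\sum_l\frac{\mu_l}{\gamma_l},\qquad \nu_+=\frac s2\sum_l\frac{1-\mu_l}{\gamma_l}.\tag{7}$$

Let $a\in[\|u\|,R]$ be the harmonic mean of the $\gamma_l$, so that $\nu_++\nu_-=b/(2a)$. The function $aG_j(\cdot/a)$ satisfies (7) with $\nu_-=sj/(2a)$ and $\nu_+=s(L-j)/(2a)$. For a suitable $j$, both parameters differ from those of $g$ by at most $s/(2a)\le s/(2t)$. The two functions then agree up to a factor $1+O(s)$.

By Theorem 4.2, every feasible network is therefore within $O(s)$ of a chain, which is the zero chain if $u=0$. Choose $C$ so that this error and that of Lemma B.1 together cost at most $\epsilon/2$ in loss. Then apply Lemma B.2 with accuracy $\epsilon/4$ and $k=O(1+K)$. ∎

Applying (7) to $G_L$, which is the identity on $[0,1]$, also yields
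$$G_L(t)\ge t+(1-s)\tfrac b2t_-^2-b^2|t|^3,\qquad G_L(t)\ge t_+-6/b\qquad(|t|\le1).\tag{8}$$

## C Lower bound for ELU networks

We use two standard facts.

**Graph problems** (Papadimitriou and Yannakakis, 1991; Petrank, 1994; Bogdanov et al., 2002). For each $\delta_0$ there are constants $\Delta,\delta_1>0$ such that Gap-3SAT with $N$ clauses reduces in polynomial time to each of the following problems, on graphs with $k=O(N)$ vertices and degrees in $[1,\Delta]$.

- *Coloring:* the graph is 3-colorable (yes), or every 3-coloring has at least $\delta_1k$ monochromatic edges (no).
- *Max-Cut:* the maximum cut reaches a given value (yes), or falls short of it by at least $\delta_1k$ (no).

Taking disjoint copies of the graph preserves both promises.

**Sign vectors** (Alon et al., 1986). One can construct in time $\mathrm{poly}(d)$ a multiset $\mathcal E\subset\{\pm1\}^d$ whose uniform element $\varsigma$ has unbiased, 6-wise independent coordinates. We close it under negation. In particular, $\mathbb E(w^\top\varsigma)^4\le3\|w\|^4$.

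A construction has *gap* $\epsilon'$ if it also produces a number $\tau$ with $\mathcal L^*\le\tau-\epsilon'$ on yes instances and $\mathcal L^*\ge\tau+\epsilon'$ on no instances.

### C.1 Encoding a coloring in a one-sided second moment

**Lemma C.1.** There are constants $C,\delta>0$ with the following property. From a Coloring instance one can construct in polynomial time a number $\Gamma\in[1/C,C]$ and a multiset $\mathcal P$ of unit vectors in $\mathbb R^d$, where $d=2k+1$. With $F(w)=d\,\mathbb E_{\mathcal P}(w^\top x)_-^2$:

1. $\mathbb E_{\mathcal P}x=0$ and $\mathbb E_{\mathcal P}xx^\top\preceq(C/d)I$.
2. On yes instances, there are six unit vectors with sum zero, each satisfying $F(w)\ge\Gamma$ and $\mathbb E_{\mathcal P}|w^\top x|^3\le Cd^{-3/2}$.
3. On no instances, $F(w)\le(1-\delta)\Gamma\|w\|^2$ for all $w$.

*Proof.* **A scalar penalty.** Let $\chi(t)=t|t|$ and $(h_1,h_{3/2},h_2)=(15,-24,9)$. Define
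$$\Pi(t,\rho)=t^2+\rho^2-\tfrac12\sum_{a\in\{1,3/2,2\}}h_a\big[\chi(t+a\rho)+\chi(t-a\rho)\big].$$
We claim that
$$\Pi(t,\rho)-4|\rho|t\ \ge\ \mathrm{dist}\big(t,\{-|\rho|,2|\rho|\}\big)^2,\tag{9}$$
and that the left side vanishes at those two points. For $\rho=0$ both sides equal $t^2$. By homogeneity and evenness in $\rho$, it remains to check $\rho=1$. The following table lists the left side and makes the claim immediate.

| Range of $t$ | Left side of (9) |
|---|---|
| $t\le-2$ | $t^2-4t-2\ge(t+1)^2$ |
| $[-2,-3/2]$ | concave, with end values $10$ and $4$ |
| $[-3/2,-1]$ | $16(t+1)^2$ |
| $[-1,1]$ | $(t+1)^2$ |
| $[1,3/2]$ | concave, with end values $4$ and $5/2$ |
| $[3/2,2]$ | $10(t-2)^2$ |
| $t\ge2$ | $(t-2)^2$ |

**A penalty for the graph.** Let the graph be $(V,E)$. Identify $\mathbb R^d$ isometrically with tuples $w=(w_0,(w_i)_{i\in V})$, where $w_0\in\mathbb R$ and each $w_i\in\mathbb R^3$ has coordinate sum zero. For an edge $e=\{i,i'\}$, put $w_e=-w_i-w_{i'}$. With $\rho=w_0/\sqrt k$, define
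$$P(w)=\sum_{o\in V\cup E}\ \sum_{j=1}^3\Pi(w_{o,j},\rho).$$
The linear terms in (9) cancel when summed over $j$. So $P$ is at least the sum of the corresponding squared distances.

Given a proper coloring, take $|\rho|=(7k)^{-1/2}$. Let $w_i$ equal $2|\rho|$ at the color of $i$ and $-|\rho|$ elsewhere. Each $w_e$ then has the same form, for the third color. Thus $\|w\|=1$ and $P(w)=0$. The three cyclic shifts of the colors and the two signs of $w_0$ give six such vectors, with sum zero.

Now take a no instance and $\rho\ne0$. Call $o$ *good* if each coordinate of $w_o$ is within $|\rho|/2$ of $\{-|\rho|,2|\rho|\}$. Since its coordinates sum to zero, a good vertex has exactly one coordinate near $2|\rho|$. Use that coordinate as its color, and color the other vertices arbitrarily.

An edge joining good vertices of the same color has a coordinate at most $-3|\rho|$, so it is not good. Hence at least $\delta_1k/\Delta$ elements of $V\cup E$ are not good, and
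$$P(w)\ge\delta_1w_0^2/(4\Delta).$$
This also holds for $\rho=0$. The vertex terms alone give $P(w)\ge\frac12\sum_i\|w_i\|^2-12w_0^2$. A convex combination of the two bounds yields $P(w)\ge\delta_2\|w\|^2$ for a constant $\delta_2>0$.

**The data.** Apply the identity
$$\tfrac h2\chi(t)=|h|\,(-\mathrm{sgn}(h)t)_-^2-\tfrac{|h|}2t^2.$$
For a large constant $C_1$, it gives
$$C_1\|w\|^2-P(w)=\sum_\xi(w^\top\xi)_-^2+w^\top Sw,\qquad I\preceq S\preceq C_1I.$$
Here the vectors $\xi$ represent the linear forms $-\mathrm{sgn}(h_a)\sqrt{|h_a|}\,(w_{o,j}\pm a\rho)$. Bounded degree gives $\sum_\xi\xi\xi^\top\preceq O(1)I$ and the bounds on $S$. Each $\xi$ has length $\Theta(1)$. For fixed $(o,a)$, the six vectors have equal length and sum zero.

Add the vectors $\xi=\sqrt{2/|\mathcal E|}\,S^{1/2}\varsigma$ for $\varsigma\in\mathcal E$. They come in opposite pairs, and their terms $(w^\top\xi)_-^2$ sum to $w^\top Sw$. Let $Z=\sum_\xi\|\xi\|^2=\Theta(d)$, and draw $x=\xi/\|\xi\|$ with probability $\|\xi\|^2/Z$. Then item 1 holds, and
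$$F(w)=\tfrac dZ\big(C_1\|w\|^2-P(w)\big).$$

For the six coloring vectors, $|w^\top x|=O(d^{-1/2})$ at every point of the first kind. Points of the second kind have probability $O(1/|\mathcal E|)$ and satisfy $\|S^{1/2}\varsigma\|\ge\sqrt d$. The fourth-moment bound for $\mathcal E$ therefore gives the third-moment bound in item 2.

Finally, let $n_0$ be the number of vectors. Repeat a point of probability $p$ exactly $\lfloor C_2dn_0p\rfloor$ times. This keeps the mean zero, at most doubles each probability, and changes $F(w)$ by $O(\|w\|^2/C_2)$. For a large constant $C_2$, the lemma holds with $\Gamma=(d/Z)(C_1-\delta_2/3)$. ∎

### C.2 The gap created by one layer

**Proposition C.2.** There is a constant $c_1>0$ such that, if $b\le c_1$, Coloring reduces to training with gap $\Omega(s/d)$.

*Proof.* Add two orthonormal directions $e,e'$ to $\mathbb R^d$, and let $\eta>0$ be a small constant. Half of the data is $\mathcal P$ with label 1. The other half is the point $e$ with label $(1-\eta)R$. This point will keep the later layers from contributing. We have
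$$2\mathcal L=1-\mathcal G+\big(f(e)-(1-\eta)R\big)^2,\qquad \mathcal G=\mathbb E_{\mathcal P}(2f-f^2).$$

**Yes instances.** Use the first-layer directions $(1-\eta)e+\sqrt{2\eta-\eta^2}\,w$. Let $w$ run $\lfloor m/6\rfloor$ times through the six vectors of Lemma C.1, and take $w=e'$ for the remaining neurons. Let all later rows be $\mathbf 1^\top/m$, and let $v=Rv_0$.

ELU fixes nonnegative numbers, so $f(e)=(1-\eta)R$. On $\mathcal P$ the linear terms cancel, and $f=\frac Rm\sum_iq(z_{1,i})\in[0,Rs/2]$. By (6),
$$\mathcal G\ge\frac{2Rs\eta\Gamma}d\big(1-\eta/2-O(s)\big).\tag{10}$$

**No instances.** It suffices to consider networks with $2\mathcal L\le1$. By (2), $|f-u^\top x|\le Rb/2$. As $\mathcal P$ is centered, $\mathcal G\le Rb$, and so $|f(e)-(1-\eta)R|\le\sqrt{Rb}$. Therefore
$$u^\top e\ge(1-\eta')R,\qquad \eta'=\eta+2\sqrt b.$$
For small $\eta$ and $c_1$, every $\pi_l$ is at least $(1-\eta')R\ge1$.

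Let $w_i$ be the unit first-layer directions and $\bar w_i$ their projections onto $\mathbb R^d$. Since $u^\top e=\sum_i\kappa_{1,i}w_i^\top e\le R\|A_1e\|$,
$$\sum_i|\kappa_{1,i}|\|\bar w_i\|^2\le2\sum_i|\kappa_{1,i}|(1-|w_i^\top e|)\le2R\eta',$$
$$\frac1m\sum_i\|\bar w_i\|^2\le1-\|A_1e\|^2\le2\eta'.$$
Now (2), (6) and Lemma C.1 give
$$\mathbb E_{\mathcal P}t_1\le(1-\delta)Rs\eta'\Gamma/d,\qquad \mathbb E_{\mathcal P}r_1^2=O(\eta'/d).\tag{11}$$

Suppose $L\ge2$. Projecting the columns of $A_2$ orthogonally to $p_2$ leaves squared Frobenius norm $1-\pi_1^2/\pi_2^2\le2\eta'$. Hence
$$h:=\|A_2\alpha^{(1)}\|\le|t_1|+\sqrt{2\eta'}\,r_1.$$
By (2) and Cauchy–Schwarz, $|t_2-t_1|\le Rsr_1h/2$. Theorem 4.2 gives $|f-g_{>2}(t_2)|\le8Rsr_2^2\le8Rsr_1h$. Using (4) at the point $t_1$, we obtain
$$|f-t_1|\le9Rs\,r_1\big(|t_1|+\sqrt{2\eta'}\,r_1\big)+bt_1^2/2.$$
This bound is trivial for $L=1$, where $f=t_1$. For small $c_1$, completing the square gives
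$$2f-f^2\le2t_1-\tfrac12t_1^2+O\big(sr_1|t_1|+s\sqrt{\eta'}\,r_1^2\big)\le2t_1+O\big(s^2+s\sqrt{\eta'}\big)r_1^2.$$
By (11),
$$\mathcal G\le\frac{2Rs\eta'\Gamma}d\Big(1-\delta+O\big(s+\sqrt{\eta'}\big)\Big).$$
Choose $\eta$ small, and then $c_1$ small, recalling that $s\le b\le c_1$. This bound falls below (10) by $\Omega(s/d)$. ∎

### C.3 The gap created by depth

**Proposition C.3.** There is a constant $c_2>0$ such that, if $s\le c_2\min\{1,b^2\}$ and $b\le c_2\sqrt d$, Coloring reduces to training with gap $\Omega(\min\{b,b^2\}/d)$.

*Proof.* Let $\omega>0$ be a small rational constant. An $\omega$ fraction of the data is $\mathcal P$ with label 1. The rest is $\mathcal E/\sqrt d$ with label 0. Define
$$\mathcal G=d(\omega-\mathcal L)=2\omega d\,\mathbb E_{\mathcal P}f-d\,\mathbb Ef^2,\qquad \mathcal V=\max_{0\le a\le R}(\omega\Gamma ba-a^2).$$
For fixed $\omega$, we have $\mathcal V=\Theta(\min\{b,b^2\})$.

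**Yes instances.** Let $a$ attain $\mathcal V$. Then $a\le\omega\Gamma b/2$, so $a^2\le\mathcal V$ and $\omega\Gamma ba\le2\mathcal V$. Take $f=aG_L(w^\top x)$ with $w$ from Lemma C.1. It is realized exactly by Lemma B.1. By (8) and $|G_L(t)|\le|t|$,
$$d\,\mathbb E_{\mathcal P}f\ge\tfrac12ab\Gamma(1-O(c_2)),\qquad d\,\mathbb Ef^2\le(1+C\omega)a^2.$$
Thus $\mathcal G\ge(1-O(\omega+c_2))\mathcal V$.

**No instances.** The data have second-moment matrix at most $O(1/d)I$. By Theorem 4.2, replacing $f$ with $g(u^\top x)$ changes $\mathcal G$ by $O(s)$. If $u=0$, the replacement has $\mathcal G=0$.

Otherwise let $a=\|u\|$. For $|t|\le a$, (4) and $|g(t)|\le|t|$ imply
$$g(t)\le t+\frac b{2a}t_-^2,\qquad g(t)^2\ge t^2-\frac ba|t|^3.$$
Use the first bound on $\mathcal P$ and the second on the points with label 0. This gives
$$\mathcal G\le(1-\delta)\omega\Gamma ba-(1-\omega)(1-3c_2)a^2+O(s)\le(1-\delta)\mathcal V+O(s),$$
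provided that $\omega+3c_2\le\delta$.

Choose $\omega$ small, and then $c_2$ small. Since $s\le c_2\min\{b,b^2\}$, the two cases differ by at least $\delta\mathcal V/2$ in $\mathcal G$. ∎

### C.4 The gap at very large depth

**Proposition C.4.** There is a constant $C_3$ such that, if $k\ge C_3$ and $b\ge C_3\sqrt k$, Max-Cut reduces to training with gap $\Omega(k^{-1/2})$.

*Proof.* We use the standard expression of Max-Cut as a $2\to1$ norm. Orient the edges, and let $\xi_i\in\mathbb R^E$ be the signed incidence vector of vertex $i$. Put $Z=\sum_i\|\xi_i\|=\Theta(k)$. Give each of $\pm\xi_i/\|\xi_i\|$ probability $\|\xi_i\|/(2Z)$ and label 1. Then $\mathbb E xx^\top\preceq O(1/k)I$, and
$$M:=\max_{\|w\|=1}\mathbb E(w^\top x)_+=\frac1{2Z}\max_{\varsigma\in\{\pm1\}^k}\Big\|\sum_i\varsigma_i\xi_i\Big\|=\frac{\sqrt{\mathrm{maxcut}}}Z.$$

The functions $z$ with $\mathbb Ez_+\le M$ and $\mathbb Ez_-\le M$ form a symmetric convex set. It contains every $z_{1,i}$. It is closed under $\psi$, which preserves signs and does not increase absolute values. Moreover, $z_{l+1}=A_{l+1}\psi(z_l)$, and the rows of $A_{l+1}$ have $\ell_1$ norm at most one. By induction the set contains $f/R$, so $\mathcal L\ge1-2RM$.

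Conversely, take $f=RG_L(w^\top x)$ with $w$ attaining $M$. By (8), its loss is at most $1-2RM+O(1/b+1/k)$. Therefore
$$\mathcal L^*=1-\frac{2R}Z\sqrt{\mathrm{maxcut}}+O(1/b+1/k).$$
Rounding the probabilities to obtain a multiset of size $O(k^2)$ adds an error $O(1/k)$. Since $\mathrm{maxcut}=O(k)$, a change of $\delta_1k$ in it moves the main term by $\Omega(k^{-1/2})$. For large $C_3$, this dominates the errors. ∎

### C.5 Finishing the proofs of Theorem 6.1 and Corollary 6.2

Take $m_0$ large enough that $s\le\min\{c_2,c_2c_1^2\}$. Let $c_3$ be a small constant, and choose $c$ after it. Use the first of the following cases that applies.

1. **$b^2\le s/c_2$.** Here $b\le c_1$ and $K=O(s/\epsilon)$. Proposition C.2 gives gap $\Omega(s/N)=\Omega(\epsilon/c)$.

2. **$b\epsilon\le c_3$.** Here $\epsilon_\star=O(\min\{b,b^2\})$. Take the fewest copies of the graph for which $b\le c_2\sqrt d$. Then $d=O(N+b^2)=O(K)$. If $b\le1$, then $b^2\le N$, and otherwise $b^2\le c_3b/\epsilon$. So Proposition C.3 gives gap $\Omega(\epsilon/(c+c_3))$.

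3. **$b\epsilon>c_3$.** Use Max-Cut, with a constant number of copies so that $k\ge C_3$. Then $k=O(c/\epsilon^2)$, so $b\ge C_3\sqrt k$ for small $c$. Proposition C.4 gives gap $\Omega(\epsilon/\sqrt c)$.

For small $c_3$ and $c$, each gap exceeds $2\epsilon$. All feasible networks are $R$-Lipschitz. We may therefore round the inputs to rational unit vectors, and the labels and $\tau$ to rationals, with polynomially many bits and total error below $\epsilon$. This proves the theorem.

For the corollary, take a formula with $N'$ clauses and an index $N=O(N')$ for which $N'\le cK$. Train on the resulting data set and evaluate the loss to within $\epsilon/4$. The loss is at most $\tau$ on yes instances and at least $\tau+\epsilon$ on no instances. This decides Gap-3SAT in time $2^{o(N')}$. ∎

## D Lower bound for tanh networks

Under ETH, no polynomial-time algorithm approximates $\|Q\|_{2\to4}=\max_{\|w\|=1}\|Qw\|_4$ within any constant factor (Barak et al., 2012, Theorem 2.5). We show that an algorithm as in Theorem 6.6 would do so.

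**The data.** Let $Q\in\mathbb R^{k\times k}$ be nonzero, and let $d=3k$. For $w=(w',w'',w''')\in\mathbb R^d$, put
$$T(w)=\sum_iw'''_i\,(Qw')_i\,(Qw'')_i.$$
This cubic is multilinear, and its maximum on the unit sphere is $3^{-3/2}\|Q\|_{2\to4}^2$. Let $Z$ be the sum of the absolute values of its coefficients. For $\varsigma\in\mathcal E$, use $x=\varsigma/\sqrt d$ and $y=-T(\varsigma)/Z$. By 6-wise independence,
$$\mathbb E xx^\top=I/d,\qquad \mathbb E[yx]=0,\qquad -\tfrac16\mathbb E[y(w^\top x)^3]=\frac{T(w)}{Zd^{3/2}}.$$

Let $M$ be the maximum of the last expression on the unit sphere. Then $M\le1$, and considering the largest coefficient gives $M=\Omega(d^{-5})$. Put $\zeta=\sqrt{s+b^2}$. Choose $m=\mathrm{poly}(d)$, divisible by 4, so that $\zeta$ and $m^{-\nu}$ are at most $d^{-12}$. We claim that, for large $d$,
$$\mathbb Ey^2-\mathcal L^*=\Theta(sM+db^2M^2).\tag{12}$$
The right side is $\Omega(\zeta^2d^{-9})$, so errors of order $\zeta^3$ are negligible. We will use $q(t)=-st^3/6+O(s^2)$ on $[-1,1]$, and $\mathbb Ey^2-\mathcal L=2\mathbb E[yf]-\mathbb Ef^2$.

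**Lower estimate in (12).** Let $w$ attain $M$. By the argument for (5), $G_L(t)=t-bt^3/6+O(b^2)$. Since $b=o(M)$, the network $aG_L(w^\top x)$ has
$$\mathbb Ey^2-\mathcal L\ge abM-a^2/d.$$
The choice $a=dbM/2\le R$ gives $db^2M^2/4$.

Flipping the signs of an even number of the three blocks of $w$ gives four maximizers $w^{(1)},\dots,w^{(4)}$ with sum zero. Split the first layer equally among them, let all later rows be $\mathbf 1^\top/m$, and let $v=v_0$. By (4),
$$f=-\frac s{24}\sum_{j=1}^4\big((w^{(j)})^\top x\big)^3+O(s^2).$$
This network has $\mathbb Ey^2-\mathcal L\ge2sM-O(s^2)$.

**Upper estimate in (12).** Take any feasible network and let $a=\|u\|$. Let $w_{l,i}^\top$ be the $i$-th row of $\sqrt m\,A_l\cdots A_1$, so that $\|w_{l,i}\|\le1$. Apply Lemma 4.1 with $j=1$ to the same weights and the identity activation. By homogeneity, for all $x\in\mathbb R^d$,
$$\sum_{l\ge2}\sum_i|\kappa_{l,i}|\,|w_{l,i}^\top x|\le(L-1)|u^\top x|+4R\|A_1x\|.$$
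Average over a standard Gaussian $x$ and add the first layer:
$$\sum_{l,i}|\kappa_{l,i}|\,\|w_{l,i}\|\le La+7R.\tag{13}$$

On the data, $z_{l+1}=A_{l+1}\psi(z_l)$ gives $|z_{l,i}-w_{l,i}^\top x|\le b/2$. Hence $|z_{l,i}^3-(w_{l,i}^\top x)^3|=O(b\|w_{l,i}\|+b^3)$. Summing (2) over the layers and using (13),
$$f=u^\top x-\frac s6\sum_{l,i}\kappa_{l,i}(w_{l,i}^\top x)^3+O(b^2a+\zeta^3).$$
Using (13) again, together with $b=o(M)$, we obtain
$$\mathbb E[yf]\le O(bMa+sM+\zeta^3),\qquad |f-u^\top x|=O(ba+\zeta^2).$$
The second bound implies $\mathbb Ef^2\ge a^2/(4d)-O(\zeta^4)$. Maximizing the resulting bound on $2\mathbb E[yf]-\mathbb Ef^2$ over $a$ proves (12).

**Finishing the proof of Theorem 6.6.** The assumed accuracy is at most $d^{-12}\zeta^2$, which is negligible in (12). Evaluating the loss of the trained network therefore determines $sM+db^2M^2$ within a constant factor. This determines $M$, and hence $\|Q\|_{2\to4}$, within a constant factor in polynomial time, contradicting ETH. ∎
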